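# A Tight Lower Bound for Saddle-Point SVRG When the Components Are Smooth Only at the Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

Breg-SVRG (Shi, Zhang and Yu, 2017) solves a strongly convex-concave problem with $n$ components and condition number $L$ using $O((n+L^2)\log\frac1\varepsilon)$ gradients. For globally $L$-smooth components, $L^2$ is known to be improvable to $\sqrt n\,L$. The analysis of Breg-SVRG, however, only needs each component gradient to be $L$-Lipschitz *at the saddle point*. We show that under this hypothesis the quadratic dependence is unavoidable. If the average of the components is globally $\Lambda$-smooth, with $\Lambda\ge L\ge C\sqrt n$ for an absolute constant $C$, then the worst-case complexity for small $\varepsilon$ is $\Theta(\min\{L^2,n\Lambda\}\log\frac1\varepsilon)$. In this range Breg-SVRG is therefore optimal whenever it beats the batch rate. The lower bound holds in high-dimensional Euclidean space, with every component convex-concave, against all randomized first-order algorithms that query feasible points. For $n=1$ and $\Lambda\ge L^2$, it shows that plain gradient descent-ascent is optimal up to a constant factor.

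## 1 Introduction

Many learning problems are games whose payoff is an average over examples, and variance reduction [2] is a standard way to exploit this structure. Palaniappan and Bach [3] brought it to saddle-point problems. Shi, Zhang and Yu [1] then replaced the Euclidean distance by a Bregman divergence. Their method, Breg-SVRG, needs $O((n+L^2)\log\frac1\varepsilon)$ component gradients, where $L$ is the smoothness constant divided by the strong convexity modulus.

It is natural to ask whether the square can be removed. For globally smooth components it can. Proximal-point and extragradient schemes reduce $L^2$ to $\sqrt n\,L$ [3, 4, 5], and lower bounds of this order are known [6]; see [7] for the merely monotone case. But these schemes use more than Breg-SVRG does. They compare gradients at nearby iterates, whereas the proof in [1] only needs to compare a component gradient with its value at the saddle point $z^*$. We call the latter property *anchored smoothness*.

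Hypotheses imposed only at the solution are common in stochastic optimization (e.g., [11]), and their constants can be much smaller than the global ones. For a smoothed hinge loss, the global constant is the inverse of the smoothing width. The anchored constant is at most the inverse distance from the optimal margin to the smoothed kink.

Existing lower bounds do not say whether anchored smoothness permits acceleration. The hard instances in [6, 7, 10] are built from affine operators, whose anchored and global constants agree. Guille-Escuret et al. [8] proved an $L^2$ lower bound for a single function under anchored smoothness, but their class replaces convexity by a restricted secant inequality. This difference matters: for *convex* minimization, an inequality of Goujaud et al. [9] brings the rate down to $L$ (Remark 1). A hard convex-concave instance can thus be neither affine nor a minimization problem. To our knowledge, no bound superlinear in $L$ was known for this class, even when $n=1$.

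In this paper we construct such an instance. Suppose that the components are anchored $L$-smooth and their average is globally $\Lambda$-smooth, with $\Lambda\ge L\ge C\sqrt n$. We prove that, in high Euclidean dimension, every randomized first-order algorithm querying feasible points needs $\Omega(\min\{L^2,n\Lambda\}\log\frac1\varepsilon)$ gradients. Under a mean-square version of the hypothesis, $\Lambda\ge L$ can be relaxed to $\Lambda\ge C$. Both bounds are tight. The case $\Lambda=L$ meets every requirement of the proof in [1]. For $C\sqrt n\le L\le n$, any improvement of that rate must therefore use a property the proof does not.

Section 2 states the assumptions, Section 3 the rates, and Section 4 the construction. Proofs are in the appendices.

## 2 Saddle Functions and Anchored Smoothness

We follow the setup of [1]. Let $X,Y$ be closed convex subsets of finite-dimensional normed spaces, and write $z=(x,y)$ with $\|z\|^2=\|x\|^2+\|y\|^2$. A *saddle function* is convex in $x$ and concave in $y$. For differentiable $f$, let $G_f=(\nabla_xf,-\nabla_yf)$. We consider
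$$\min_{x\in X}\max_{y\in Y}\ J(z):=K(z)+M(z),\qquad K=\frac1n\sum_{k=1}^n\psi_k ,$$
and abbreviate $G_k=G_{\psi_k}$ and $G=G_K$.

Let $\Delta$ be the Bregman divergence of $\omega_X(x)+\omega_Y(y)$, with $\Delta(z',z)\ge\frac12\|z'-z\|^2$. We say that $M$ is *$\Delta$-saddle* if $M-\omega_X+\omega_Y$ is a saddle function. This normalizes the strong convexity modulus to one.

**Assumption 1.** Each $\psi_k$ is a differentiable saddle function, $M$ is $\Delta$-saddle, and $J$ has a saddle point $z^*$. The average $K$ is $\Lambda$-smooth, meaning that $G$ is $\Lambda$-Lipschitz. Finally, for all $z$,
$$\frac1n\sum_k\|G_k(z)-G_k(z^*)\|_*^2\le L^2\|z-z^*\|^2. \tag{1}$$

We also consider the stronger, componentwise condition
$$\|G_k(z)-G_k(z^*)\|_*\le L\|z-z^*\|\qquad\text{for all }k\text{ and }z. \tag{2}$$
Conditions (2) and (1) are the anchored forms of the hypotheses of Theorems 1 and 3 in [1], the latter with uniform sampling.

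The proof of [1, Theorem 1] uses smoothness of the components only in its variance bound (75). That bound also follows from (1), by inserting $G_k(z^*)$ before applying the triangle inequality. Hence that theorem holds unchanged under Assumption 1 with $\Lambda=L$.

As in [1], progress from an initial point $z_0$ is measured by
$$\operatorname{gap}(z):=J(x,y^*)-J(x^*,y)\ \ge\ \tfrac12\|z-z^*\|^2,\qquad D_0:=\Delta(z^*,z_0)+\operatorname{gap}(z_0).$$
We call $\hat z$ *$\varepsilon$-accurate* if $\mathbb E\operatorname{gap}(\hat z)\le\varepsilon D_0$.

Given a step size $\eta$, let $\operatorname{prox}(z,v)$ be the saddle point of
$$(x',y')\mapsto\eta\langle v_x,x'\rangle-\eta\langle v_y,y'\rangle+\eta M(x',y')+\Delta(x',x)-\Delta(y',y).$$
We assume that it is well defined and that $\omega_X,\omega_Y$ are differentiable there. The following consequence of [1, Lemma 1] is the first step of the proof in that paper.

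**Lemma 1 ([1]).** *If $z^+=\operatorname{prox}(z,v)$, then*
$$\eta\langle v,z^+-z^*\rangle+\eta[M(x^+,y^*)-M(x^*,y^+)]+(1+\eta)\Delta(z^*,z^+)\le\Delta(z^*,z)-\Delta(z^+,z).$$

## 3 Optimal Rates under Anchored Smoothness

Breg-SVRG works in epochs of $m$ steps. Given a pivot $\tilde z$, initially $z_0$, each step draws $\xi$ uniformly from $\{1,\dots,n\}$ and sets
$$z_{t+1}=\operatorname{prox}(z_t,v_t),\qquad v_t=G_\xi(z_t)-G_\xi(\tilde z)+G(\tilde z).$$
The next epoch starts from $z_m$. Its pivot is the average of $z_1,\dots,z_m$ with weights proportional to $(1+\eta)^t$.

We first record the upper bounds, which are modest adaptations of [1] and of [12, 13]. Part (a) shows that Breg-SVRG does not even need $K$ to be smooth.

**Theorem 1.** *Let Assumption 1 hold with $L,\Lambda\ge1$, and let $\varepsilon\le\frac12$.*

*(a) With $\eta=1/(42L^2)$ and $m=\lceil1/\eta\rceil$, the pivot of Breg-SVRG after $s$ epochs satisfies $\mathbb E\operatorname{gap}(\tilde z^s)\le6\cdot2^{-s}D_0$, regardless of $\Lambda$. It is $\varepsilon$-accurate after $O((n+L^2)\log\frac1\varepsilon)$ component gradients.*

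*(b) A batch optimistic method is $\varepsilon$-accurate after $O(n\Lambda\log\frac1\varepsilon)$ component gradients.*

For the lower bound, an algorithm knows $X,Y,M$ and all parameters. Each query is an index $k$ and a point $z\in X\times Y$, and returns $\psi_k(z)$ and $G_k(z)$. The queries and the output $\hat z\in X\times Y$ are arbitrary measurable functions of past answers and internal randomness. No linear-span restriction is imposed. Our main result is the following.

**Theorem 2.** *There are absolute constants $c_0,C>0$ with the following property. Let $n\ge1$, $L\ge C\sqrt n$, $\Lambda\ge C$ and $0<\varepsilon\le10^{-4}$. Let $X=Y$ be the Euclidean unit ball of $\mathbb R^d$, where $d$ is sufficiently large (polynomial in $n,L,1/\varepsilon$ suffices). Take $\Delta(z',z)=\frac12\|z'-z\|^2$, $M=\frac12\|x\|^2-\frac12\|y\|^2$ and $z_0=0$.*

*For every randomized algorithm making at most*
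$$c_0\min\{L^2,n\Lambda\}\log\tfrac1\varepsilon$$
*queries, there is an instance satisfying Assumption 1 on which $\|\hat z-z^*\|^2>4\varepsilon D_0$ with probability at least $\frac12$. In particular, $\hat z$ is not $\varepsilon$-accurate. If $\Lambda\ge L$, the instance can be chosen to satisfy (2).*

In this parameter range, Theorems 1 and 2 identify the worst-case complexity as $\Theta(\min\{L^2,n\Lambda\}\log\frac1\varepsilon)$. Two cases deserve mention.

- **$\Lambda=L$.** Breg-SVRG is optimal for $C\sqrt n\le L\le n$, and the batch method is optimal for larger $L$. At $L=n$, anchored components cost order $n^2\log\frac1\varepsilon$ gradients, while globally smooth ones cost $O(n^{3/2}\log\frac1\varepsilon)$.
- **$n=1$.** Breg-SVRG reduces to proximal gradient descent-ascent, which is optimal once $\Lambda\ge L^2$. For $\Lambda\le L^2$ the usual rate $\Lambda\log\frac1\varepsilon$ is optimal. No method can combine the two constants to obtain a better order.

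**Remark 1.** The square is specific to saddle points. If $n=1$ and there is no $y$, then (2) already makes the proximal gradient step contract $\Delta(z^*,\cdot)$ by the factor $(1+1/L)^{-1}$. See Appendix A.

## 4 Construction of the Hard Instance

From now on all norms are Euclidean. We start from the classical nonsmooth lower bound, in which a maximum of $T$ linear pieces with slopes of order $\sqrt T$ discloses one piece per query [14, 15]. Its gradient changes far too quickly for anchored smoothness.

Our main idea is to control these steep pieces by a hidden *gate* variable belonging to the opposing player. The pieces carry substantial weight only while the query is far from the saddle point, and anchored smoothness allows large gradient changes there.

### 4.1 A gated game

Fix integers $S,T\ge1$ and a stiffness $\kappa\ge\sqrt T$. Let $\sigma_j=32^{-j}$ and $\sigma=(\sigma_1,\dots,\sigma_S)$.

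A strategy $a\in\mathbb R^{S\times(T+1)}$ has $S$ *stages*. In stage $j$, we call $a_{j,1},\dots,a_{j,T}$ the *spikes* and $\bar a_j:=a_{j,T+1}$ the *shortcut*. Positions $(j,i)$ are ordered lexicographically. The strategy set is
$$A=\Big\{a\ge0:\ \sum_{i\le T}a_{j,i}+32\,\bar a_j\le32\,\sigma_j\ \text{ for all }j\Big\}. \tag{3}$$
Define linear maps $V$ and $W$, with the convention $\bar a_0=0$, by
$$(Va)_{j,i}=8\sqrt T\,a_{j,i}+\tfrac{2}{\sqrt T}\,\bar a_j\quad(i\le T),\qquad (Wa)_{j,i}=\sum_{l\le i}a_{j,l}-\tfrac12\bar a_{j-1}\quad(i\le T+1).$$
Define costs
$$c_{j,i}=\tfrac iT\sigma_j-\tfrac12\mathbf 1_{j=1}\quad(i\le T),\qquad c_{j,T+1}=11\sigma_j-\tfrac12\mathbf 1_{j=1}.$$
For $x,y\in\mathbb R^{S\times T}$ and gates $p,q\in\mathbb R^S$, let
$$\begin{aligned}H(x,p;y,q)=\max_{a\in A}\min_{b\in A}\ \Big\{&-\langle Va,x\rangle+\langle Vb,y\rangle-\langle c,a-b\rangle-\tfrac12\langle a-b,W(a+b)\rangle\\&-\tfrac\kappa2\|(q-\sigma-\bar a)_+\|^2+\tfrac\kappa2\|(p-\sigma-\bar b)_+\|^2\Big\}.\end{aligned}\tag{4}$$

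When $q_j\le\sigma_j$, its penalty vanishes on all of $A$. When $q_j$ is near $2\sigma_j$, the penalty pushes $\bar a_j$ towards $\sigma_j$, and (3) then leaves little room for spikes.

Write $w=(x,y)$ and $r=(p,q)$. At the equilibrium $(a,b)$ of (4), put
$$\alpha=(Va,Vb),\qquad\gamma=\big((p-\sigma-\bar b)_+,\ (q-\sigma-\bar a)_+\big).$$
The prefix $\delta$ denotes the difference between the values of a quantity at two inputs.

**Lemma 2.** *The equilibrium of (4) is unique. The function $H$ is differentiable, convex in $(x,p)$ and concave in $(y,q)$. In the coordinates $(w,r)$ we have $G_H=(-\alpha,\kappa\gamma)$. For any two inputs,*
$$\frac{\|\delta\alpha\|^2}{300T}+\kappa\|\delta\gamma\|^2\le300T\|\delta w\|^2+\kappa\|\delta r\|^2. \tag{5}$$

Let $w^\circ$ have all its stage-$j$ entries equal to $2\sigma_j/\sqrt T$, and let $r^\circ=(2\sigma,2\sigma)$. Relative to this point the gradient is much better behaved.

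**Lemma 3.** *At $(w^\circ,r^\circ)$ we have $\alpha=w^\circ$ and $\gamma=0$. At any input $(w,r)$,*
$$\frac{\|\alpha-w^\circ\|}{\sqrt T}+\|\gamma\|=O\Big(\frac{\sqrt T}{\kappa}\|w-w^\circ\|+\|r-r^\circ\|\Big).$$

For $\kappa=\sqrt T$, the global constant of $H$ is thus $O(T)$ and its anchored constant is $O(\sqrt T)$. Nevertheless, $H$ discloses only one coordinate at a time.

**Lemma 4.** *Let $\tau\le\sigma_S/(16T^{3/2})$, and fix $(j,i)$ with $i\le T$. Suppose that the entries of $x$ and $y$ at position $(j,i)$ and later have magnitude at most $\tau$, and that $p_{j'},q_{j'}\le\sigma_{j'}$ for all $j'\ge j$. Then the equilibrium $(a,b)$ vanishes at all positions after $(j,i)$.*

### 4.2 Sharing the gates among components

Each component receives its own copy of $H$. To obtain the componentwise condition (2), all copies share the same gates. We also need a force that moves the gates to $r^\circ$ at the solution, yet stays invisible until a constant fraction of all the work is done.

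Take orthonormal vectors $e^k_{j,i}$ and $f_j$ in $\mathbb R^d$, for $k\le n$, $j\le S$ and $i\le T$. Let $\theta\ge2$ be a large absolute constant, fixed in Appendix B. Put $R_j=\sqrt n\,\sigma_j$ and
$$x^k=(\langle e^k_{j,i},x\rangle)_{j,i},\qquad p(x)=\Big(\tfrac\theta{\sqrt n}\langle f_j,x\rangle\Big)_j,\qquad o_j=\sum_{j'\le j}\Big(\frac{2\sigma_{j'}}{\sqrt T}\sum_{k,i}e^k_{j',i}+\frac{2R_{j'}}\theta f_{j'}\Big).$$
Let $\chi$ be a smooth radial cutoff, with a profile independent of $d$, that equals $1$ on the ball of radius $\frac12$ and $0$ outside the unit ball. Define
$$\beta_j(x)=\frac{4R_j}\theta\langle f_j,x-o_j\rangle\,\chi\Big(\frac{x-o_j}{R_j}\Big),\qquad\varphi(x)=\tfrac12\|x\|^2-\sum_j\beta_j(x),$$
$$\psi_k(x,y)=2n\,H\big(x^k,p(x);\,y^k,p(y)\big)+\varphi(x)-\varphi(y). \tag{6}$$
Affine functions with radial cutoffs also appear in [8]. Here their curvature is small enough to preserve convexity.

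We work on balls $X=Y$ of radius $\sqrt n$. Replacing $\psi_k(z)$ by $\psi_k(\sqrt n z)/n$ gives unit balls without changing $L$, $\Lambda$ or relative accuracy.

**Lemma 5.** *Let $M=\frac12\|x\|^2-\frac12\|y\|^2$. Each $\psi_k$ in (6) is a differentiable saddle function, $z^*=(o_S,o_S)$, and $D_0\le2100R_1^2$ for $z_0=0$. For an absolute constant $C_1\ge1$:*

*(a) $K$ is $C_1(T+\kappa)$-smooth;*

*(b) if $\kappa=\sqrt T$, then (1) holds with constant $C_1\sqrt{nT}$;*

*(c) if $\kappa=\sqrt{nT}$, then (2) holds with constant $C_1\sqrt{nT}$.*

In Appendix C we draw the orthonormal vectors at random, following [16, 17], and show that each stage costs $nT/2$ queries. Theorem 2 follows with $T\asymp\min\{L^2/n,\Lambda\}$ and $S\asymp\log\frac1\varepsilon$.

## 5 Conclusions and Future Work

We have shown that, for $C\sqrt n\le L\le n$, the rate of Breg-SVRG is the best possible under the hypotheses its proof uses. Faster rates must exploit more, such as smoothness of the components away from the solution.

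Our instances are Euclidean, which suffices to limit any guarantee stated for all Bregman divergences. A particular geometry, such as the entropic one in [1], may still allow a better rate. We also leave open the exact complexity under (2) when $\Lambda<L$, and the case of queries with unbounded norm.

## A Proofs of the Upper Bounds in Section 3

Let $\rho=1+\eta$ and $g^*=G(z^*)$. Split $\operatorname{gap}=e^K+e^M$, where
$$e^K(z)=K(x,y^*)-K(x^*,y)-\langle g^*,z-z^*\rangle,\qquad e^M(z)=M(x,y^*)-M(x^*,y)+\langle g^*,z-z^*\rangle.$$
Optimality of $z^*$ gives $e^M\ge0$. Since $K$ is a saddle function, $0\le e^K(z)\le\langle G(z)-g^*,z-z^*\rangle$.

Define $\Psi(z)=\rho\Delta(z^*,z)+\eta e^M(z)$. Lemma 1 and Young's inequality give
$$\Psi(z^+)\le\Delta(z^*,z)-\eta\langle v-g^*,z-z^*\rangle+\tfrac{\eta^2}2\|v-g^*\|_*^2. \tag{7}$$

*Proof of Theorem 1(a).* Write
$$v_t-g^*=[G_\xi(z_t)-G_\xi(z^*)]-[G_\xi(\tilde z)-G_\xi(z^*)]+[G(\tilde z)-g^*].$$
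By (1) and Jensen's inequality,
$$\mathbb E_\xi\|v_t-g^*\|_*^2\le3L^2(\|z_t-z^*\|^2+2\|\tilde z-z^*\|^2)\le6L^2(\operatorname{gap}(z_t)+2\operatorname{gap}(\tilde z)).$$
Set $\lambda=6\eta^2L^2=\eta/7$. Multiply (7) by $\rho\in[1,2]$ and use $\mathbb E_\xi v_t=G(z_t)$:
$$\rho\,\mathbb E_\xi\Psi(z_{t+1})+6\lambda\operatorname{gap}(z_t)\le\Psi(z_t)+2\lambda\operatorname{gap}(\tilde z). \tag{8}$$

Let $\Psi^s$ be the value of $\mathbb E\Psi(z_1)$ in epoch $s$. Put $\epsilon^s=\mathbb E\operatorname{gap}(\tilde z^s)$ and $Z=\sum_{t=1}^m\rho^{t-1}$. Sum (8) over $t=1,\dots,m$ with weights $\rho^{t-1}$. The step $t=m$ belongs to the next epoch and has pivot $\tilde z^s$, while the others have pivot $\tilde z^{s-1}$. Since the gap is convex and nonnegative,
$$\rho^m\Psi^{s+1}+6\lambda Z\epsilon^s\le\Psi^s+2\lambda Z(\epsilon^{s-1}+\epsilon^s).$$

We have $2\le\rho^m\le3$. Hence $\Psi^{s+1}+2\lambda Z\epsilon^s$ at least halves in each epoch, and $\lambda Z=(\rho^m-1)/7\in[\frac17,\frac27]$. Applying (8) to the very first step gives $\Psi^1\le\Psi(z_0)/\rho\le D_0$. Therefore $\frac27\epsilon^s\le2^{-s}\cdot\frac{11}7D_0$. Each epoch uses $n+2m$ gradients. ∎

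*Proof of Theorem 1(b).* Take $\eta=1/(2\Lambda)$, $z_{-1}=z_0$ and $h_t=G(z_t)-G(z_{t-1})$. Iterate
$$z_{t+1}=\operatorname{prox}\big(z_t,\ G(z_t)+h_t/\rho\big).$$
Since $\eta\|h_t\|_*\le\frac12\|z_t-z_{t-1}\|$, the quantity
$$\Gamma_t=\rho\Delta(z^*,z_t)-\eta\langle h_t,z_t-z^*\rangle+\tfrac14\|z_t-z_{t-1}\|^2$$
is nonnegative. Apply Lemma 1 with $v=G(z_{t+1})-h_{t+1}+h_t/\rho$, and use
$$\langle G(z),z-z^*\rangle\ge K(x,y^*)-K(x^*,y),\qquad \eta|\langle h_t,z_{t+1}-z_t\rangle|\le\tfrac14\|z_t-z_{t-1}\|^2+\tfrac14\|z_{t+1}-z_t\|^2.$$
This gives $\eta\operatorname{gap}(z_{t+1})+\Gamma_{t+1}\le\Gamma_t/\rho$. The average of the $\lceil1/\eta\rceil$ iterates following $z_t$ therefore has gap at most $\Gamma_t\le\rho^{1-t}D_0$. ∎

*Proof of Remark 1.* Without $y$, the function $e^K$ is convex, and (2) gives $0\le e^K(x)\le\frac L2\|x-x^*\|^2$. Let $g=\nabla e^K(x)$. For every $u$,
$$\langle g,x^*+u-x\rangle\le e^K(x^*+u)\le\tfrac L2\|u\|^2.$$
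Optimizing over $u$ yields $\|g\|_*^2\le2L\langle g,x-x^*\rangle$, as in [9]. Now apply (7) with $\eta=1/L$. ∎

## B Proofs for Section 4

Let $u^\pm=(a\pm b)/2$, $g^a=(q-\sigma-\bar a)_+$ and $g^b=(p-\sigma-\bar b)_+$. Let $P$ embed $\mathbb R^S$ into the shortcut positions. The marginal costs of the two players in (4) are
$$\begin{aligned}F^a&=V^\top x+c+Wu^++W^\top u^--\kappa Pg^a,\\F^b&=V^\top y+c+Wu^+-W^\top u^--\kappa Pg^b.\end{aligned}\tag{9}$$

*Proof of Lemma 2.* For any $u$, with $U_j=\sum_iu_{j,i}$,
$$\langle u,Wu\rangle=\tfrac12\|u\|^2+\tfrac12\sum_j(U_j^2-\bar u_{j-1}U_j)\ge\tfrac12\|u\|^2-\tfrac18\sum_j\bar u_{j-1}^2\ge\tfrac38\|u\|^2. \tag{10}$$
So the payoff in (4) is strongly concave in $a$ and strongly convex in $b$. Its unique equilibrium is characterized by
$$a\in\arg\min_{A}\langle F^a,\cdot\rangle,\qquad b\in\arg\min_A\langle F^b,\cdot\rangle. \tag{11}$$
Danskin's theorem, applied to the inner and then the outer problem, gives differentiability and the formula for $G_H$.

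For fixed $a,y,q$, the payoff is jointly convex in $(b,x,p)$. Minimizing over $b$ and then maximizing over $a$ preserves convexity in $(x,p)$. Concavity in $(y,q)$ follows symmetrically, after exchanging max and min.

For two inputs, (11) implies $\langle\delta F^a,\delta a\rangle+\langle\delta F^b,\delta b\rangle\le0$. By (10), the terms involving $W$ contribute
$$2\langle\delta u^+,W\delta u^+\rangle+2\langle\delta u^-,W\delta u^-\rangle\ge\tfrac38(\|\delta a\|^2+\|\delta b\|^2)\ge\frac{\|\delta\alpha\|^2}{300T},$$
where we used $\|V\|\le10\sqrt T$. The positive part is firmly nonexpansive, so $\langle\delta g^a,\delta q-\delta\bar a\rangle\ge\|\delta g^a\|^2$, and likewise for $b$. Substituting into (9),
$$\frac{\|\delta\alpha\|^2}{300T}+\kappa\|\delta\gamma\|^2\le-\langle\delta\alpha,\delta w\rangle+\kappa\langle\delta\gamma,\delta r\rangle. \tag{12}$$
The Cauchy–Schwarz inequality now gives (5). ∎

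*Proof of Lemma 3.* Let $a^\circ$ have zero spikes and shortcuts $\bar a^\circ=\sigma$. Evaluate (9) at $(w^\circ,r^\circ)$ with $a=b=a^\circ$, where $g^a=g^b=0$. Using $\frac12\sigma_{j-1}=16\sigma_j$, the marginal cost of spike $(j,i)$ is
$$16\sigma_j+\tfrac iT\sigma_j-16\sigma_j>0.$$
That of shortcut $j$ is $4\sigma_j+11\sigma_j+\sigma_j-16\sigma_j=0$. Hence (11) holds, and so $\alpha=w^\circ$ and $\gamma=0$.

Now take any input, with equilibrium $(a,b)$, and let $d_j=\sigma_j-\bar a_j\ge0$. By (3), the spikes of stage $j$ sum to at most $32d_j$. So stage $j$ of $V(a-a^\circ)$ has norm at most $256\sqrt T d_j+2d_j\le258\sqrt Td_j$. Moreover $g^a_j=(d_j+q_j-2\sigma_j)_+$, which gives $d_j\le g^a_j+|q_j-2\sigma_j|$. The same holds for $b$. With $s=\|r-r^\circ\|$, we obtain
$$\|\alpha-w^\circ\|\le258\sqrt T\,(\|\gamma\|+s). \tag{13}$$

Put $t=258\sqrt T\|w-w^\circ\|/\kappa$. Applying (12) to $(w,r)$ and $(w^\circ,r^\circ)$, and then (13), yields
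$$\|\gamma\|^2\le(\|\gamma\|+s)t+\|\gamma\|s.$$
This forces $\|\gamma\|\le2(s+t)$. Together with (13), the claim follows. ∎

*Proof of Lemma 4.* Restrict both players to strategies that vanish after $(j,i)$, and let $(a,b)$ be the restricted equilibrium. We show that it satisfies (11).

Let $\nu^a_{j'},\nu^b_{j'}\ge0$ be Lagrange multipliers for the constraints (3) in the restricted game. The *reduced cost* of a position is its marginal cost plus $\nu_{j'}$ for a spike, or plus $32\nu_{j'}$ for a shortcut. Complementary slackness holds, and reduced costs are nonnegative at all allowed positions. It remains to check nonnegativity after $(j,i)$. By symmetry we treat only $a$. The gate terms vanish in all stages $j'\ge j$.

*Later stages.* For $j'>j$, the terms involving $W$ in (9) vanish. A spike costs at least $\sigma_{j'}/T-8\sqrt T\tau>0$. The shortcut costs at least $11\sigma_{j'}-2\sqrt T\tau>0$.

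*Spikes of stage $j$.* Let $I=\frac12\bar u^+_{j-1}$ if $j>1$, and $I=\frac12$ if $j=1$. In both cases $0\le I\le16\sigma_j$. Let $U=\sum_lu^+_{j,l}$ and $E=U-I$. For $l\le T$,
$$F^a_{j,l}=8\sqrt T\,x_{j,l}+\tfrac lT\sigma_j+\sum_{l'\le l}u^+_{j,l'}-I+\sum_{l'\ge l}u^-_{j,l'}. \tag{14}$$
The formula for $F^b_{j,l}$ has $y$ in place of $x$, and the opposite sign on the last sum. We claim that
$$E\ge-\frac{i+1/2}T\,\sigma_j\ge-\tfrac32\sigma_j. \tag{15}$$
This is clear if $E\ge0$. Otherwise, the stage-$j$ entries of $a$ and $b$ together sum to $2U<32\sigma_j$. Both shortcuts are zero, so both constraints (3) are slack and $\nu^a_j=\nu^b_j=0$. Using $8\sqrt T\tau\le\sigma_j/(2T)$, we get
$$0\le\tfrac12(F^a_{j,i}+F^b_{j,i})\le\frac{\sigma_j}{2T}+\frac iT\sigma_j+E,$$
which proves (15). For $i<l\le T$, it follows that
$$F^a_{j,l}\ge-\frac{\sigma_j}{2T}+\frac{i+1}T\sigma_j+E\ge0.$$

*The shortcut of stage $j$.* Since $u^-\le u^+$ and $u^+\ge0$, the two sums in (14) total at most $2U$. For $l\le i$ the reduced cost is nonnegative, so
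$$8\sqrt T\,x_{j,l}\ge-(\sigma_j+2U-I+\nu^a_j)\ge-(2E+17\sigma_j+\nu^a_j).$$
The final bound also holds for $l>i$, because there the left side is at least $-\sigma_j/2$, while $2E+17\sigma_j\ge14\sigma_j$. Therefore
$$F^a_{j,T+1}+32\nu^a_j=\frac1{4T}\sum_{l\le T}8\sqrt T\,x_{j,l}+11\sigma_j+E+32\nu^a_j\ \ge\ \frac E2+\frac{27}4\sigma_j>0.\qquad∎$$

*Proof of Lemma 5.*

*Convexity.* The Hessian of $\beta_j$ vanishes outside the annulus $R_j/2<\|x-o_j\|<R_j$. Its operator norm is $O(1/\theta)$, uniformly in $d$. Fix $\theta\ge2$ so that this norm is at most one.

The increments $o_j-o_{j-1}$, with $o_0=0$, are orthogonal and have squared norm at most $5R_j^2$. So for $j'>j$ we have $\|o_{j'}-o_j\|\le3R_j/32$, and the ball of radius $R_{j'}$ around $o_{j'}$ lies within distance $R_j/8$ of $o_j$. The annuli are therefore disjoint, and $0\preceq\nabla^2\varphi\preceq2\,\mathrm{Id}$. By Lemma 2, each $\psi_k$ is a saddle function.

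*The saddle point.* At $(o_S,o_S)$, every copy of $H$ is evaluated at $(w^\circ,r^\circ)$, and every cutoff equals one nearby. By Lemma 3,
$$\nabla_xJ=2o_S-2\sum_{k,j,i}\frac{2\sigma_j}{\sqrt T}e^k_{j,i}-\sum_j\frac{4R_j}\theta f_j=0,$$
and likewise $\nabla_yJ=0$. This point is feasible because $\|o_S\|^2\le6R_1^2<n$.

*The initial error.* At $z=0$ the gate terms and $\nabla\varphi$ vanish. For $a\in A$,
$$\langle Va,o_S^k\rangle=\sum_j\Big(16\sigma_j\sum_{i\le T}a_{j,i}+4\sigma_j\bar a_j\Big)\le512\sum_j\sigma_j^2\le513\sigma_1^2.$$
Hence $\operatorname{gap}(0)\le-\langle G(0),z^*\rangle\le4n\cdot513\sigma_1^2=2052R_1^2$. Adding $\Delta(z^*,0)=\|o_S\|^2$ gives $D_0\le2100R_1^2$.

*Part (a).* Let $w^k,\alpha^k,\gamma^k$ refer to the $k$-th copy of $H$, and let $r=(p(x),p(y))$. For any two points,
$$\sum_k\|\delta w^k\|^2\le\|\delta z\|^2,\qquad\|\delta r\|\le\theta\|\delta z\|/\sqrt n. \tag{16}$$
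The $\varphi$ terms contribute a $2$-Lipschitz part to each $G_k$. The remainder has coordinates $-2n\alpha^k$ along the vectors $e^k_{j,i}$, and $2\sqrt n\,\theta\kappa\gamma^k$ along the vectors $f_j$. After averaging over $k$, the squared norm of the change in this remainder is
$$4\sum_k\|\delta\alpha^k\|^2+\frac{4\theta^2\kappa^2}n\Big\|\sum_k\delta\gamma^k\Big\|^2\le O(T+\kappa)\sum_k\Big(\frac{\|\delta\alpha^k\|^2}{300T}+\kappa\|\delta\gamma^k\|^2\Big).$$
By (5) and (16), this is $O((T+\kappa)^2)\|\delta z\|^2$.

*Parts (b) and (c).* In both cases $\kappa\le\sqrt{nT}$. Lemma 3 and (16) then give
$$\|G_k(z)-G_k(z^*)\|=O(n\sqrt T)\Big(\frac{\sqrt T}\kappa\|w^k-w^\circ\|+\frac{\|z-z^*\|}{\sqrt n}\Big).$$
For $\kappa=\sqrt{nT}$, the right side is $O(\sqrt{nT})\|z-z^*\|$ for each $k$. For $\kappa=\sqrt T$, squaring and averaging over $k$ gives $O(nT)\|z-z^*\|^2$, by (16). ∎

## C Proof of Theorem 2

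*Parameters.* Take $C=4C_1^2$ and
$$T=\big\lfloor\min\{L^2/n,\Lambda\}/(4C_1^2)\big\rfloor\ge1.$$
Let $\kappa=\sqrt{nT}$ if $\Lambda\ge L$, and $\kappa=\sqrt T$ otherwise. Then $C_1\sqrt{nT}\le L/2$ and $C_1(T+\kappa)\le\Lambda$. By Lemma 5, Assumption 1 holds, and so does (2) when $\Lambda\ge L$.

Let $S$ be the largest integer with $1024^{1-S}\ge4200\varepsilon$. Then
$$S\ge1,\qquad S\ge\tfrac1{16}\log\tfrac1\varepsilon,\qquad 2R_S^2\ge4\varepsilon D_0.$$
For a small enough $c_0$, the query budget $N$ satisfies $N<SnT/2$. Put $\tau=\sigma_S/(16\theta T^{3/2})$.

Draw the $Q=S(nT+1)$ vectors $e^k_{j,i},f_j$ as a uniformly random orthonormal system. Fix the internal randomness of the algorithm.

*Revealing vectors.* Initially all vectors are hidden and all stages are *open*. A query to component $k$ reveals the first hidden vector $e^k_{j,i}$ of that component, if there is one. We say that this vector is *earned*. Once at least $nT/2$ vectors of stage $j$ have been earned, the stage *closes*. All its vectors, including $f_j$, are then revealed.

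Stages close in order. Indeed, while stage $j$ is open, a component can earn a vector in a later stage only after earning all $T$ of its vectors in stage $j$. So no later stage has more earned vectors than stage $j$. Closing all stages takes at least $SnT/2$ queries, so stage $S$ is still open at the end.

*Good points.* Call $(x,y)$ *good* if $|\langle e,x\rangle|\le\tau$ and $|\langle e,y\rangle|\le\tau$ for every currently hidden vector $e$.

An open stage $j$ has more than $nT/2$ hidden vectors $e^k_{j,i}$. Along each of them, a good $x$ differs from $o_j$ by at least $2\sigma_j/\sqrt T-\tau\ge\frac32\sigma_j/\sqrt T$. The same holds for $y$. Hence
$$\|x-o_j\|>R_j\quad\text{and}\quad\|y-o_j\|>R_j\qquad\text{for every open stage }j. \tag{17}$$
At a good query to component $k$, the answer therefore simplifies in three ways.

1. By (17), $\beta_j$ vanishes near $x$ and $y$ for every open stage.
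2. For every open stage, $p(x)_j,p(y)_j\le\theta\tau\le\sigma_j$. Its gate penalties and its entries of $\gamma$ vanish.
3. If component $k$ has a first hidden vector $e^k_{j,i}$, Lemma 4 applies. The equilibrium is that of the game restricted to positions up to $(j,i)$.

Define a *surrogate oracle* that makes these three simplifications at every query. Its answer depends only on the query and on the vectors revealed up to and including that query. Here we use that, for a closed stage $j$, the function $\beta_j$ involves only vectors of stages up to $j$. At a good query, the surrogate and true answers agree.

*All points are good with probability at least one half.* Run the algorithm with the surrogate oracle, and treat its output as point number $N+1$. Each point, and each choice of which vectors to reveal next, is determined by the vectors already revealed. By induction and rotational invariance, the hidden vectors are conditionally a uniform orthonormal system in the orthogonal complement of the revealed ones.

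Thus each hidden $e$ satisfies $\mathbb E\langle e,x\rangle^2\le n/(d-Q)$ conditionally on the past, and similarly for $y$. By Markov's inequality and a union bound, some point fails to be good with probability at most
$$\frac{2(N+1)Qn}{(d-Q)\tau^2}.$$
Since $\sigma_S^{-2}=O(1/\varepsilon)$, this is at most $\frac12$ once $d$ exceeds a polynomial in $n,L,1/\varepsilon$.

*Conclusion.* When all points are good, the surrogate run coincides with the true run. Applying (17) to the output with $j=S$ gives
$$\|\hat z-z^*\|^2>2R_S^2\ge4\varepsilon D_0.$$
This has probability at least $\frac12$ for each value of the internal randomness. By Fubini's theorem, some fixed orthonormal system gives the same bound over the internal randomness alone. On that instance,
$$\mathbb E\operatorname{gap}(\hat z)\ge\tfrac12\mathbb E\|\hat z-z^*\|^2>\varepsilon D_0.\qquad∎$$
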